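# Tight Bounds for Second-order Momentum on Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** SGD with Hessian-corrected momentum reaches an $\epsilon$-critical point in $O(\epsilon^{-3})$ queries. Two of its three original analyses assume that every sampled loss is $G$-Lipschitz, which the standard hard instances violate. We determine how much this assumption can help. Let $\Delta$ be the initial gap, let $\sigma_G,\sigma_H$ be the gradient and Hessian noise levels, and put $K=\Delta\sigma_H/(\sigma_G\epsilon)$. Up to constant factors, the minimax number of queries is
$$\frac{\Delta\sigma_G\sigma_H}{\epsilon^3}\,\exp\Big(-\Theta\Big(\frac{\epsilon}{G}\sqrt{\log K}\Big)\Big).$$
Thus the known rate is optimal exactly when $G\gtrsim\epsilon\sqrt{\log K}$, whereas the standard constructions need $G\gtrsim\epsilon\sqrt K$. Below this threshold the complexity is sublinear in $\Delta$. The same law governs gradient descent and SGD.

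## 1 Introduction

On a smooth non-convex objective, stochastic gradient descent (SGD) needs $O(\epsilon^{-4})$ samples to make the gradient smaller than $\epsilon$ (Ghadimi & Lan, 2013). Stochastic Hessian-vector products lower this to $O(\epsilon^{-3})$ (Arjevani et al., 2020). Tran & Cutkosky (2021) showed that it suffices to add one such product to the momentum update. Their clipped and adaptive algorithms assume $\|\nabla f(x,z)\|\le G$ for every sample $z$. Their normalized algorithm, N-SGDHess, does not, and the main term of its guarantee corresponds to $\Delta\sigma_G\sigma_H/\epsilon^3$ queries.

This rate is regarded as optimal because of the lower bound of Arjevani et al. (2020). However, that hard instance violates the gradient bound in two ways. First, its noise consists of rare spikes of size $\sigma_G^2/\epsilon$. Second, its objective is a sum of $K$ links that can all be active at once, so even the exact gradient can have norm of order $\epsilon\sqrt K$. Shortening the chain until it is $G$-Lipschitz leaves $O(G^2/\epsilon^2)$ links, and the lower bound then stops growing with $\Delta$.

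An algorithm that exploits the gradient bound might therefore be much faster. We show that it can be faster, and we find by how much.

### 1.1 Contributions

Our main result is a lower bound for all randomized algorithms under all six assumptions of Tran & Cutkosky (Theorem 1). Its main ingredient is a smooth chain of arbitrary length whose gradient norm stays between two absolute constants until the chain is finished. We also give a matching algorithm, which runs N-SGDHess and extrapolates its displacement at many scales (Theorem 6).

Together these determine the minimax rate (Theorem 8). When all smoothness, noise and Lipschitz constants equal one, it is
$$\Delta\epsilon^{-3}\exp\big(-\Theta(\epsilon\sqrt{\log(\Delta/\epsilon)})\big).$$
Bounded gradients therefore save only a constant factor until $\Delta$ is exponentially large in $\epsilon^{-2}$. After that the saving is unbounded, although smaller than any power of $\Delta$. The same statement holds for first-order methods, including noiseless ones, with $K=L\Delta/\epsilon^2$.

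Section 2 gives the lower bound, Section 3 gives the algorithm, and Section 4 combines them. The lemmas are proved in the Appendix.

### 1.2 Related works

The chain method for critical points is due to Carmon et al. (2020), and its stochastic form to Arjevani et al. (2019). We adapt the latter's smooth selector for the end of a chain. The second-order lower bound has since been extended to heavy tails (Sadiev et al., 2025) and to sample reuse (Chen et al., 2026). The restriction $G\gtrsim\epsilon\sqrt K$ appears explicitly in the lower bound of Cutkosky et al. (2023) for Lipschitz objectives. We know of no earlier lower bound of order $K$ without such a restriction.

To keep the noise bounded, we hide each link behind weakly biased sign vectors. This is the *dense weak hiding* idea of Peng et al. (2026), extended to higher-order oracles by Wu et al. (2026) and Zhou (2026). We claim no novelty for that device. The objectives in those papers are again sums with one term per link.

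Our algorithm uses the principle that a curve of bounded length is nearly straight at most scales. This principle underlies the traveling salesman theorem of Jones (1990) and coarse differentiation (Eskin et al., 2012). The cutoff in our lower bound is modelled on the classical device of stopping a martingale when its square function becomes large.

### 1.3 Problem setup

Let $F(x)=\mathbb E_z[f(x,z)]$ on $\mathbb R^d$, with initial point $0$. A query $(x,w)$ draws a fresh $z$ and returns $\nabla f(x,z)$ and $\nabla^2f(x,z)w$, both unbiased. We use the assumptions of Tran & Cutkosky. For all $x,y,w,z$:

$$F(0)-\inf F\le\Delta,\tag{1}$$
$$\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|,\tag{2}$$
$$\mathbb E\|\nabla f(x,z)-\nabla F(x)\|^2\le\sigma_G^2,\tag{3}$$
$$\mathbb E\|(\nabla^2f(x,z)-\nabla^2F(x))w\|^2\le\sigma_H^2\|w\|^2,\tag{4}$$
$$\|\nabla^2F(x)-\nabla^2F(y)\|\le\rho\|x-y\|,\tag{5}$$
$$\|\nabla f(x,z)\|\le G.\tag{6}$$

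Let $T^*$ be the least number of queries with which a randomized algorithm outputs $\hat x$ satisfying $\|\nabla F(\hat x)\|\le\epsilon$ with probability at least $2/3$, on every instance in every dimension. We write $\kappa=G/\epsilon$. The letters $c,C$ denote positive absolute constants that may change from line to line. Derivatives are measured in operator norm, so by polarization it suffices to bound them along lines.

## 2 A lower bound for Lipschitz losses

To see the idea, let $q_1,\dots,q_N$ measure how far each link has been opened. Instead of adding up the links, measure progress by
$$p(v)=\min_t\big(vt+\|(q_t,\dots,q_N)\|\big).$$
This is $1$-Lipschitz in $q$. After smoothing, its gradient is an average of normalized tails of $q$. Two tails are strongly correlated if their norms are within a factor of two. Only $O(\log N)$ scales matter, so the average has norm at least $c/\sqrt{\log N}$. This explains the threshold.

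To go below the threshold, we add copies of $p(v)$ with total weight $J$, letting $v$ vary over a factor of about $e^J$. The smallest gradient grows by a factor $J$, and the range of the function grows by $e^{O(J)}$. The largest gradient could also grow by a factor $J$. We prevent this by discarding the remaining copies once the accumulated gradient reaches a large constant.

**Theorem 1.** *Let $\ell\ge\max\{\epsilon/L,\sqrt{\epsilon/\rho}\}$, $K=\Delta/(\epsilon\ell)$ and $\sigma=\min\{\sigma_G,\sigma_H\ell,G\}$. If $\kappa\ge C$ and $K\ge C$, then under (1)–(6),*
$$T^*\ge c\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)K\exp\Big(-\frac{C\sqrt{\log K}}{\kappa}\Big).$$
*This holds even if each query also returns $f(x,z)$ and the full matrix $\nabla^2f(x,z)$, and samples may be reused.*

The construction needs two auxiliary functions. For $q\in[1,\infty)^N$, define discounted tail norms by
$$\phi_{N+1}=1,\qquad \phi_t=\sqrt{q_t^2+(\phi_{t+1}-1)^2}.$$
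The discount prevents many barely opened links from adding up to a large tail. Call $t\le N$ a *record* if $\phi_l\ge\phi_t+300(t-l)$ for all $l<t$. At most one record has $\phi_t<128$. If it exists, we call it the *frontier*.

**Lemma 2.** *There is an absolute integer $J_0$ with the following property. For integers $N\ge3$ and $J\ge J_0$, there is a smooth $P$ on $[1,\infty)^N$ with $\|\nabla P\|\le C$ and $\|\nabla^2P\|,\|\nabla^3P\|\le J^C$. Whenever $q_N=1$, we have $0\le P\le e^{CJ}N$ and at least one of the following holds:*

1. $\sum_{t:\,q_t>2}(\partial_tP)^2\ge c\min\{1,J^2/\log N\}$;
2. *the frontier $t$ exists and $\partial_tP\ge c$.*

The second function is a smooth Lipschitz penalty for large coordinates.

**Lemma 3.** *In every dimension there is a $C^3$ function $Q(\xi)$ whose first three derivatives are bounded by $C$ and which is minimal on $\{\xi\le0\}$. It satisfies $\partial_iQ\ge0$, with equality when $\xi_i\le0$. If $\max_i\xi_i\ge1$, then $\|\nabla Q\|\ge1/4$.*

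We now define the instance. Fix a smooth $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $\chi'<0$ on $(1,2)$. Put
$$\Gamma=1-\chi,\qquad\omega(y)=\Gamma(1+y/4),\qquad\psi(y)=\int_0^y\omega .$$
Then $y-4\le\psi(y)\le\max\{y,0\}$.

The variable $x$ consists of $B(N-1)$ blocks $x^i\in\mathbb R^n$, arranged in groups $I_t=\{(t-1)B+1,\dots,tB\}$ for $t<N$. Each block has a secret $u_i\in\{\pm n^{-1/2}\}^n$. Define
$$r_i=\sqrt{1+\|x^i\|^2},\qquad y_i=\langle u_i,x^i\rangle-\frac{r_i}4,\qquad\xi_i=\frac{r_i}2-\psi(y_i)-4,$$
$$q_t=\sqrt{1+U_t/B},\qquad U_t=\psi(y_{tB})^2+\sum_{i\in I_t}\omega(y_i),\qquad q_N=1.$$
Thus $y_i>0$ requires correlation with the secret, while $\xi_i>0$ signals a long block that points away from it. For $i\in I_t$, define the selector
$$W_i=\chi\Big(\frac{\phi_t}{128}\Big)\;\chi\Big(\sum_{l<t}e^{257-\phi_l}\Big)\;\Gamma(y_{i-1}-1)\;\chi\Big(2\sum_{j\in I_t,\,j\ge i}\Gamma(y_j)^2\Big),$$
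omitting the third factor for the first block of each group.

Fix $\theta\in(0,1]$. A sample $z=(z_i)$ is obtained from $u=(u_i)$ by flipping each sign independently with probability $(1-\theta)/2$, so $\mathbb Ez=\theta u$. With a small absolute constant $\eta_0$, set
$$F_0=-B\,P(q)+Q(\xi),\qquad H(x,z)=\sum_iW_i\,\chi(r_i/12)\,\langle z_i,x^i\rangle,$$
$$f(x,z)=F_0(x)-\frac{\eta_0}{\theta}H(x,z),\qquad F(x)=F_0(x)-\eta_0H(x,u).$$

**Lemma 4.** *Suppose $BJ^2\ge\log N$. Then:*

1. $\|\nabla F\|\le C\sqrt B$, $\ \|\nabla^2F\|,\|\nabla^3F\|\le J^C$, *and* $F(0)-\inf F\le e^{CJ}BN$.
2. *The first two derivatives of $f(\cdot,z)-F$ are bounded by $C/\theta$ for every $z$. If $\theta=1$, there is no noise.*
3. *If $q_{N-1}(x)=1$, then $\|\nabla F(x)\|\ge c_0$, where $c_0>0$ is absolute.*

**Lemma 5.** *Let $u$ be uniformly random and let $n$ be sufficiently large. The output of any algorithm making at most $B(N-2)/(64\theta^2)$ queries satisfies $q_{N-1}=1$ with probability at least $9/10$. This holds for the stronger oracle of Theorem 1.*

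It remains to choose the parameters and rescale.

*Proof of Theorem 1.* For a small constant $c_1$ and a large constant $C_1$, set
$$B=\min\{\lfloor c_1\kappa^2\rfloor,\lceil\log K\rceil\},\qquad J=J_0+\Big\lceil\sqrt{(\log K)/B}\Big\rceil,$$
$$\ell'=e^{C_1J}\ell,\qquad N=\lfloor Ke^{-2C_1J}/B\rfloor,\qquad\theta=\min\{1,C_1\epsilon/\sigma\}.$$
Since $\kappa$ is large, $B\ge1$ and $J\le C+C\sqrt{\log K}/\kappa$. Since $K$ is large, $N\ge4$. Also $BJ^2\ge\log K\ge\log N$.

Consider $\tilde f(x,z)=(2\epsilon\ell'/c_0)\,f(x/\ell',z)$, with mean $\tilde F$. By Lemma 4,
$$\|\nabla\tilde F\|\le C\epsilon\sqrt B\le\frac G2,\qquad\|\nabla^2\tilde F\|\le\frac{e^{CJ}\epsilon}{\ell'}\le L,\qquad\|\nabla^3\tilde F\|\le\frac{e^{CJ}\epsilon}{\ell'^2}\le\rho,$$
and the gap is at most $e^{CJ}\epsilon\ell'BN\le\Delta$. If $\theta<1$, the gradient noise is at most $C\epsilon/\theta\le\sigma/2$ and the Hessian noise is at most $\sigma/(2\ell')\le\sigma_H$. Hence (1)–(6) hold.

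Whenever $q_{N-1}(x/\ell')=1$, we have $\|\nabla\tilde F(x)\|\ge2\epsilon$. Lemma 5 therefore gives
$$T^*\ge\frac{B(N-2)}{64\theta^2}\ge cKe^{-2C_1J}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big).\qquad\square$$

## 3 Hessian-corrected momentum with extrapolation

Suppose an optimizer has moved from $x$ to $y$. It is cheap to try the point $2y-x$. If that point is good, we have saved half of the work. If it is bad, then by Lipschitz continuity the optimizer's true continuation must end far from it, so the path bends. A path of bounded length can bend only a limited amount in total.

This argument needs very little from the optimizer. A *descent routine* of radius $R$ and cost $m$ starts at any $x$, makes at most $m$ queries, and produces points $x=x_1,\dots,x_{T+1}=y$ with $\|y-x\|\le R$ and
$$\frac{F(x)-F(y)}R\ge\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|-\mathcal E,\qquad\mathcal E\ge0,\quad\mathbb E[\mathcal E]\le\frac\epsilon{32}.\tag{7}$$
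It returns $y$ and a uniformly random $\hat x\in\{x_1,\dots,x_T\}$. Lemma 9 shows that N-SGDHess is such a routine.

Let $K'=\Delta/(\epsilon R)$, $h=\lceil\frac12\log_2K'\rceil$ and $\gamma=1/(100\kappa\sqrt h)$. For a move from $x$ to $y$ at level $k\in\{0,\dots,h\}$, define
$$\delta=\frac{32(F(x)-F(y))}{2^k\epsilon R},\qquad w=\frac{y-x}{2^kR},\qquad\Phi_k(s,w)=1-\frac k{2h}+(1+\gamma)^ks^2+\|w\|^2 .$$
Here $2^ks$ will count the level-zero calls used by the move. The procedure $\mathrm{Test}(k,x,y,s)$ estimates $\delta$ to within $1/(4h)$. It passes if the estimate is at least $\Phi_k(s,w)+1/(4h)$.

> **Algorithm 1: Extrapolated descent**
>
> Start at $x=0$. Repeatedly replace $x$ by the point returned by $\mathrm{Leap}(h,x)$.
>
> $\mathrm{Leap}(0,x)$ repeats the following steps:
> 1. Run the descent routine from $x$ to get $(y,\hat x)$.
> 2. Estimate $\|\nabla F(\hat x)\|$ to within $\epsilon/4$. If the estimate is at most $3\epsilon/4$, halt the whole algorithm and output $\hat x$.
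> 3. If $\mathrm{Test}(0,x,y,1)$ passes, return $(y,1)$.
>
> $\mathrm{Leap}(k,x)$, for $k\ge1$:
> 1. $(y,s_1)\leftarrow\mathrm{Leap}(k-1,x)$.
> 2. If $\mathrm{Test}(k,x,2y-x,s_1/2)$ passes, return $(2y-x,\,s_1/2)$.
> 3. Otherwise, $(y',s_2)\leftarrow\mathrm{Leap}(k-1,y)$, and return $(y',(s_1+s_2)/2)$.

**Theorem 6.** *Assume (1) and (6), with $\kappa\ge1$ and $K'\ge2$. With probability at least $2/3$, Algorithm 1 outputs an $\epsilon$-critical point within*
$$C\,(m+\kappa^2\log^4K')\,K'\exp\Big(-\frac{c\sqrt{\log K'}}\kappa\Big)$$
*queries.*

The potential $\Phi_k$ charges a price for work that rises with the level. The next lemma shows that bending pays for this rise whenever extrapolation fails.

**Lemma 7.** *As long as all estimates are accurate, every completed call to $\mathrm{Leap}(k,\cdot)$ satisfies $\delta\ge\Phi_k(s,w)$.*

*Proof of Theorem 6.* Suppose first that the estimates are accurate. By Lemma 7, a completed top-level call has
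$$\delta\ge\tfrac12+(1+\gamma)^hs^2\ge(1+\gamma)^{h/2}s.$$
So it decreases $F$ by at least $(1+\gamma)^{h/2}\epsilon R/32$ per level-zero call. An unfinished top-level call contains at most $2^h$ level-zero calls. By (1), their total number is at most
$$n_0=\lceil32K'(1+\gamma)^{-h/2}\rceil+2^h\le CK'e^{-\sqrt h/(400\kappa)}.$$

Call a run of the routine *productive* if $F(x)-F(y)\ge\epsilon R/8$ or $\|\nabla F(\hat x)\|\le\epsilon/2$. With probability at least $3/4$ we have $\mathcal E\le\epsilon/8$. In that case the first alternative holds if the average in (7) is at least $\epsilon/4$. Otherwise the second holds with conditional probability at least $1/2$. Each run is therefore productive with probability at least $3/8$, given the past.

A productive run either halts the algorithm or has $\delta\ge4$ and passes its test. The expected number of runs needed for $n_0+1$ productive ones is at most $16n_0/3$. By Markov's inequality, aborting after $40n_0$ runs adds at most $1/6$ to the failure probability.

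Finally we implement the estimates. For $\tau$ uniform on $[0,1]$, the quantity $\langle\nabla f(y+\tau(x-y),z),x-y\rangle$ is unbiased for $F(x)-F(y)$. Every move has $\|w\|\le1$, so by (6) this gives an unbiased estimate of $\delta$ bounded by $32\kappa$. Gradients are estimated by sample means. There are at most $40n_0(h+2)$ estimates. By the bounded differences inequality and a union bound, $C\kappa^2h^2\log K'$ queries for each make them all accurate with probability at least $5/6$. Adding the costs proves the theorem. $\square$

## 4 The minimax rate

We consider two settings.

**(a) Second-order.** Assumptions (1)–(6) hold, $\ell=\sigma_G/\sigma_H$, and
$$\epsilon\le\min\{\sigma_G,\ L\ell,\ \rho\ell^2,\ \sigma_G\sigma_H/L,\ \sigma_H^2/\rho\}.$$
This condition on $\epsilon$ does not involve $\Delta$.

**(b) First-order.** Assumptions (4) and (5) are dropped, $\sigma_G\ge0$, and $\ell=\epsilon/L$.

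**Theorem 8.** *In either setting, let $K=\Delta/(\epsilon\ell)$ and $T_0=(1+\sigma_G^2/\epsilon^2)K$. If $\sigma_G\le G$, $G\ge C\epsilon$ and $K\ge C$, then*
$$c\,T_0\exp\Big(-\frac{C\epsilon}G\sqrt{\log K}\Big)\le T^*\le C\,T_0\exp\Big(-\frac{c\,\epsilon}G\sqrt{\log K}\Big).$$

In setting (a), $T_0\asymp\Delta\sigma_G\sigma_H/\epsilon^3$ is the rate of Hessian-corrected momentum. In setting (b), $T_0=L\Delta/\epsilon^2+L\Delta\sigma_G^2/\epsilon^4$ is the rate of SGD. In words, each rate is optimal on Lipschitz losses if and only if $G/\epsilon$ is at least of order $\sqrt{\log K}$.

**Lemma 9.** *In either setting, for every $R\ge\ell$ there is a descent routine of radius $R$ and cost at most $C(1+\sigma_G^2/\epsilon^2)R/\ell$.*

*Proof of Theorem 8.* The lower bound is Theorem 1 with $\sigma=\sigma_G$, taking $\sigma_H=\rho=\infty$ in setting (b).

For the upper bound, suppose first that $\kappa\ge\sqrt{\log K}$. Run the routine once with $R=4\Delta/\epsilon$, at cost $CT_0$. By (7), $\mathbb E\|\nabla F(\hat x)\|\le\epsilon/4+\epsilon/32<\epsilon/3$, and Markov's inequality applies.

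If $\kappa<\sqrt{\log K}$, apply Theorem 6 with $R=\ell\sqrt K$. Then $K'=\sqrt K$ and $\kappa^2\log^4K'\le C\sqrt K$, which gives the claim. $\square$

## 5 Conclusion and Future Work

We have determined how far the bounded-gradient assumption can improve the rate of Hessian-corrected momentum. For fixed problem parameters and small $\epsilon$, it gives only a constant factor. An unbounded improvement exists, but it requires an initial gap too large to matter in practice.

Our upper and lower bounds have different constants in the exponent, and the lower bound needs $G/\epsilon$ to exceed a large constant. The sharp constant and the behaviour as $G/\epsilon\to1$ remain open.

## A Appendix

### A.1 Supplemental Lemmas

We twice use a soft minimum $p=-\beta^{-1}\log\int e^{-\beta V}$. Along a line, with expectations under the measure proportional to $e^{-\beta V}$,
$$\begin{aligned}p'&=\mathbb EV',\qquad p''=\mathbb EV''-\beta\operatorname{Var}V',\\ p'''&=\mathbb EV'''-3\beta\operatorname{Cov}(V',V'')+\beta^2\,\mathbb E(V'-\mathbb EV')^3.\end{aligned}\tag{8}$$

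**Lemma 10.** *Let $e_t=\nabla\phi_t$ for $t\le N$.*

1. *$e_t$ is a unit vector with nonnegative entries, and $\|\nabla^2\phi_t\|,\|\nabla^3\phi_t\|\le C$.*
2. *For records $s<t$, we have $\phi_t(\phi_t-1)/\phi_s^2\le\langle e_s,e_t\rangle\le\phi_t/\phi_s$.*
3. $\sum_{l:\,q_l\le2}(e_t)_l^2\le8/\phi_t$.

*Proof.* Let $\mathbf 1_t$ be the $t$-th basis vector. Then $\phi_te_t=q_t\mathbf 1_t+(\phi_{t+1}-1)e_{t+1}$, and the two terms are orthogonal. Backward induction shows that $e_t$ is a nonnegative unit vector.

Differentiating $\phi_t^2$ twice along a unit vector $w$ gives
$$\phi_t\phi_t''+(\phi_t')^2=w_t^2+(\phi_{t+1}')^2+(\phi_{t+1}-1)\phi_{t+1}''.$$
By Cauchy–Schwarz, $(\phi_t')^2\le w_t^2+(\phi_{t+1}')^2$, so $\phi_t''\ge0$ by induction. Summing the identity gives
$$\phi_t\phi_t''+(\phi_t')^2+\sum_{l>t}\phi_l''\le1,$$
and hence $\sum_{l\ge t}\phi_l''\le1$. One more differentiation yields
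$$\phi_t|\phi_t'''|\le\phi_{t+1}|\phi_{t+1}'''|+3\phi_t''+3\phi_{t+1}''.$$
Thus $|\phi_t'''|\le6$, which proves part 1.

For $s\le t$, put $\Pi_{st}=\prod_{l=s+1}^t(1-1/\phi_l)$. Unrolling the recursion for $e_s$ gives
$$\langle e_s,e_t\rangle=\frac{\phi_t}{\phi_s}\Pi_{st},\qquad(e_s)_t=\frac{q_t}{\phi_s}\Pi_{st}.$$
If $t$ is a record, then $\phi_l\ge\phi_t+t-l$ for $l\le t$. For $s<t$, a telescoping product gives
$$1\ge\Pi_{st}\ge\frac{\phi_t-1}{\phi_t+t-s-1}\ge\frac{\phi_t-1}{\phi_s},$$
which proves part 2.

We always have $\phi_l\le\phi_s+l-s$ for $l\ge s$. So $\Pi_{st}\le\phi_s/(\phi_s+t-s)$ and $(e_s)_t\le q_t/(\phi_s+t-s)$. Part 3 follows from $\sum_{k\ge0}4/(\phi_s+k)^2\le8/\phi_s$. $\square$

### A.2 Proof of Lemma 2

**Step 1: soft minima and their scales.** Let $\mu=1/J$ and $M=J^2$. For $0\le a\le M+1$, define
$$v_a=301(1-\mu)^{-a},\qquad p_a=-\frac1{J^2}\log\sum_{t=1}^Ne^{-J^2(v_at+\phi_t)},\qquad\pi_a(t)=e^{J^2(p_a-v_at-\phi_t)}.$$
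Then $g_a:=\nabla p_a=\sum_t\pi_a(t)e_t$. For $a\ge1$, define $D_a$ by
$$p_{a-1}=(1-\mu)p_a+\mu D_a.$$
The soft minimum is concave and increasing in $v$, and $D_a$ is the intercept at $v=0$ of its chord over $[v_{a-1},v_a]$. Therefore $D_a$ is nondecreasing in $a$, and $D_a\le p_a$. When $q_N=1$, we also have $p_a\le v_aN+1\le e^{CJ}N$.

We claim that $D_a$ locates the scale of $\phi_t$ under $\pi_a$. By substitution,
$$\pi_{a-1}(t)=\pi_a(t)^{1-\mu}\,e^{J(D_a-\phi_t)}.\tag{9}$$
Since $\pi_a\le\pi_a^{1-\mu}$, this gives $\pi_a\{\phi_t\le D_a-\frac14\}\le e^{-J/4}$.

For the other tail, consider the indices whose $\phi_t$ lies in a given interval of length one. Their $\pi_{a-1}$-weights fall by at least half from each to the next, so they sum to at most twice the largest. By (9), each weight is at most $e^{J(D_a-\phi_t)}$. Summing over intervals gives
$$\pi_{a-1}\{\phi_t\ge D_a+\tfrac14\}\le4e^{-J/4}.$$
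Since $\phi_t\ge1$, this also shows that $D_a\ge3/4$ when $J_0$ is large.

If $t$ is not a record, some $l<t$ satisfies $\pi_a(t)\le\pi_a(l)e^{-J^2(t-l)}$. Summing over pairs $(l,t)$ bounds the weight of non-records by $2e^{-J^2}$.

For $1\le a\le M$, call $t$ *typical for $a$* if it is a record and
$$D_a/2\le\phi_t\le2D_{a+1}.$$
For large $J_0$, the bounds above show that atypical indices have $\pi_a$-weight at most $1/J$.

**Step 2: the function.** Let $d_i=\log D_i$. For constants $\lambda\in(0,1]$ and $A\ge2$ chosen below, define
$$E_a=\mu^2\sum_{i,j=a}^Me^{-\lambda|d_i-d_j|},\qquad P=p_M+\mu\sum_{a=1}^MD_a\,\chi(E_a/A^2).$$
Because $|d_i-d_j|=d_{\max(i,j)}-d_{\min(i,j)}$, these functions are smooth. We have $0\le E_a-E_{a+1}\le2\mu^2M=2$. Step 1 gives $0\le P\le e^{CJ}N$ when $q_N=1$.

By (8) and Lemma 10, the first three derivatives of $p_a$ and $D_a$ are at most $J^C$. For $i\ge a$, those of $d_i$ are at most $J^C/D_i\le J^C/D_a$. A bound of the form $J^C/D_a$ then holds for the first three derivatives of $\chi(E_a/A^2)$. The product rule gives $\|\nabla^2P\|,\|\nabla^3P\|\le J^C$.

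**Step 3: $E_a$ measures the accumulated gradient.** Put $S_a=\mu\sum_{i=a}^Mg_i$. Let $\mathcal B$ consist of the coordinates with $q_t>2$, together with the frontier if it exists. We show that
$$\|S_a\|\le C\sqrt{E_a}+C,\qquad\|(S_a)_{\mathcal B}\|\ge c\sqrt{\lambda E_a}-C,\tag{10}$$
with constants independent of $\lambda$ and $A$.

Call $[2^k,2^{k+1})$ *shell $k$*, and define two sequences:

- $m_k$ is $\mu$ times the number of $i\in[a,M]$ with $D_i$ in shell $k$.
- $\nu_k=\mu\sum_{i=a}^M\pi_i\{t\text{ is typical for }i\text{ and }\phi_t\text{ is in shell }k\}$.

Each sequence sums to at most $J$. We have
$$\nu_k\le m_{k-1}+m_k+m_{k+1}+\mu,\qquad m_k\le2(\nu_{k-1}+\nu_k+\nu_{k+1})+\mu.$$
For the first inequality, a contributing $i$ has $D_i<2^{k+2}$ and $D_{i+1}\ge2^{k-1}$, and at most one such $i$ has $D_i<2^{k-1}$. For the second, all but at most one $i$ with $D_i$ in shell $k$ also have $D_{i+1}$ there.

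Multiply these inequalities by $\nu_k$ and $m_k$ respectively, sum over $k$, and use $\mu J=1$. This gives
$$\|\nu\|\le3\|m\|+1,\qquad\|m\|\le6\|\nu\|+1.$$
Grouping the terms of $E_a$ by shells gives $\|m\|^2/2\le E_a\le C\|m\|^2/\lambda$.

Atypical indices contribute at most $1$ to $\|S_a\|$. By Lemma 10, records in shells $k$ and $l$ have $\langle e_s,e_t\rangle\le2^{1-|k-l|}$. Hence $\|S_a\|\le C\|\nu\|+1$, which proves the first half of (10).

Two records in the same shell $k\ge7$ have $\langle e_s,e_t\rangle\ge1/8$. By Lemma 10, coordinates with $q_l\le2$ account for at most $1/16$ of this. All other cross terms are nonnegative, so
$$\sum_{l:\,q_l>2}(S_a)_l^2\ge\frac1{16}\sum_{k\ge7}\nu_k^2.\tag{11}$$
Any typical weight in the shells $k\le6$ sits on the frontier $t$, where $(e_t)_t=q_t/\phi_t\ge1/128$. Thus
$$(S_a)_t\ge\frac1{128}\sum_{k\le6}\nu_k.\tag{12}$$
Together, (11) and (12) give $\|(S_a)_{\mathcal B}\|\ge c\|\nu\|$, which completes the proof of (10).

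**Step 4: differentiating the cutoff.** Write $\chi_a=\chi(E_a/A^2)$ and $\chi_a'=\chi'(E_a/A^2)$. Let $a_1$ be the least index with $E_a\le A^2$, and $a_2$ the least with $E_a\le2A^2$. Since $\mu\nabla D_i=g_{i-1}-g_i+\mu g_i$, the chain rule gives
$$\nabla P=g_M+\sum_{i=1}^M(\chi_i+\zeta_i)(g_{i-1}-g_i+\mu g_i),\tag{13}$$
where
$$\zeta_i=\frac{2\lambda\mu^2}{A^2}\sum_{a_2\le a\le j\le M}\chi_a'\,k_{aj}(i),\qquad k_{aj}(i)=\mathbf 1[i\ge a]\operatorname{sgn}(j-i)\,e^{d_a-d_i-\lambda|d_i-d_j|}.$$

Because $\lambda\le1$, the exponent in $k_{aj}(i)$ is nonincreasing in $i$. So the sequence $k_{aj}$, padded with zeros at both ends, has total variation at most $4e^{-\lambda(d_j-d_a)}$. It follows that the total variation of $\zeta$, and hence $\max_i|\zeta_i|$, is at most $C\lambda E_{a_2}/A^2\le C\lambda$. Moreover, $\chi_i$ is monotone in $i$, and $\chi_i=\zeta_i=0$ for $i<a_2$.

Summation by parts bounds the contribution of the differences $g_{i-1}-g_i$ in (13) by $C$. Since every $g_i$ is nonnegative, we obtain $\nabla P=X+Y$, where $X=\mu\sum_i\chi_ig_i$ and
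$$S_{a_1}\le X\le S_{a_2}\ \text{ entrywise},\qquad\|Y\|\le C+C\lambda\|S_{a_2}\|\le C+C\lambda A.$$
In particular, (10) gives $\|\nabla P\|\le CA$.

**Step 5: the lower bound on the gradient.** Suppose first that $E_1>A^2$. Then $E_{a_1}\ge A^2-2\ge A^2/2$. By (10), the positive part of $(\nabla P)_{\mathcal B}$ has norm at least
$$c\sqrt\lambda\,A-C\lambda A-C.$$
Fix $\lambda$ small and then $A$ large, so that this is at least $2$. Both are absolute constants, and one of the two alternatives of the lemma follows.

Now suppose that $E_1\le A^2$. Then (13) reads $\nabla P=g_0+S_1$, so $\nabla P\ge S_1$ entrywise. The typical weight is at least $J/2$, and by Step 1 it occupies at most $C(J+\log N)$ shells. If weight $J/4$ lies in the shells $k\le6$, then (12) gives alternative 2. Otherwise, (11) and Cauchy–Schwarz give
$$\sum_{t:\,q_t>2}(\partial_tP)^2\ge\frac{cJ^2}{J+\log N},$$
which implies alternative 1. $\square$

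### A.3 Proof of Lemma 3

Write $b_i=\max\{\xi_i,0\}$ and define
$$V_\tau(\xi)=\sum_i\frac{b_i^4}{1+\tau b_i^2},\qquad Q(\xi)=-\log\int_1^\infty e^{-\tau-V_\tau(\xi)}\,d\tau.$$
Let $\pi$ be the probability density proportional to the integrand. Put $w_i(\tau)=b_i^3/(1+\tau b_i^2)$. Direct calculation gives, for $\tau\ge1$,
$$2w\le\nabla V_\tau\le4w,\qquad(\log\pi)'=\|w\|^2-1,\qquad w(\tau)/2\le w(\tau+1)\le w(\tau),$$
with vector inequalities understood entrywise. The claims about the minimum and the signs follow.

Each summand of $V_\tau$ equals $\tau^{-2}j(\sqrt\tau\,\xi_i)$, where $j(s)=\max\{s,0\}^4/(1+s^2)$. This function is $C^3$ with bounded second and third derivatives. Hence $\|\nabla^2V_\tau\|,\|\nabla^3V_\tau\|\le C$. Also,
$$\pi(\tau+1)\ge\pi(\tau)e^{\|w(\tau)\|^2/4-1},$$
and integrating gives $\mathbb E_\pi e^{\|w\|^2/4}\le e$. Formula (8) now bounds the first three derivatives of $Q$.

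If some $\xi_i\ge1$, then $\|w(1)\|\ge1/2$. Choose $\tau_0\ge1$ with $\|w(\tau_0)\|=1/2$. Beyond $\tau_0$ we have $(\log\pi)'\le-3/4$, so $\pi\{\tau>\tau_0+1\}\le e^{-3/4}<1/2$. For $\tau\le\tau_0+1$ we have $\nabla V_\tau\ge w(\tau_0)$. Therefore $\nabla Q=\mathbb E_\pi\nabla V_\tau\ge w(\tau_0)/2$, which has norm $1/4$. $\square$

### A.4 Proof of Lemma 4

**Parts 1 and 2.** We have $\|\nabla^kr_i\|\le Cr_i^{1-k}$ for $1\le k\le3$. Also $\psi(y_i)\le r_i$, and $\psi''$ has compact support. Along a unit direction within group $t$, it follows that
$$|U_t'|\le C\sqrt B\,q_t,\qquad|U_t''|,|U_t'''|\le C.$$
Differentiating $q_t^2=1+U_t/B$ gives $|q_t'|\le C/\sqrt B$ and $|q_t''|,|q_t'''|\le C/B$. The groups are disjoint, so the vector $q$ obeys the same bounds in Euclidean norm. Similarly, the first three derivatives of $\xi$ are bounded. The chain rule and Lemmas 2 and 3 now give part 1 for $F_0$. For the gap, note that $Q$ is minimal at $x=0$.

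Next, at most one $W_i$ is nonzero at any point. Indeed, suppose $i<j$ and both $W_i$ and $W_j$ are nonzero.

- If $i\in I_t$ and $j$ is in a later group, then $\phi_t<256$, so the second factor of $W_j$ vanishes.
- If they are in the same group, then $y_{j-1}>2$, so the last factor of $W_i$ vanishes.

Wherever $W_i$ vanishes, so do all its derivatives. Each factor of $W_i$ has bounded derivatives of order at most three. For the second factor, this holds because the derivatives of $\sum_le^{257-\phi_l}$ are at most $C$ times the sum itself. For the last, the argument $V$ satisfies $|V'|\le C\sqrt V$ and $|V''|,|V'''|\le C$. In both cases only arguments at most $2$ matter.

Consequently, for any vectors $\zeta_i$, the function $H(\cdot,\zeta)$ and its first three derivatives are bounded by $C\max_i\|\zeta_i\|$. Taking $\zeta=u$ completes part 1, and taking $\zeta=z/\theta-u$ proves part 2.

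**Part 3.** For $i\in I_t$, put
$$\alpha_i=\partial_tP\cdot\frac{\omega'(y_i)+2\psi(y_i)\omega(y_i)\mathbf 1[i=tB]}{2q_t},\qquad\beta_i=\partial_iQ\ge0,\qquad a_i=\alpha_i+\beta_i\omega(y_i).$$
The gradient of $F_0$ in block $i$ is
$$\nabla_iF_0=-a_iu_i+\Big(\frac{a_i}4+\frac{\beta_i}2\Big)\nabla r_i.\tag{14}$$
We first show that $\|\nabla_iF_0\|\ge c(|\alpha_i|+\beta_i)$. There are three cases.

- **(i)** If $\beta_i=0$, the norm is at least $\frac34|\alpha_i|$.
- **(ii)** If $\beta_i>0$ and $\langle u_i,x^i\rangle\le0$, then $a_i=\alpha_i=0$. Also $\xi_i>0$, so $r_i>8$ and $\|\nabla r_i\|^2\ge63/64$.
- **(iii)** If $\beta_i>0$ and $\langle u_i,x^i\rangle>0$, then $\xi_i>0$ gives $r_i>8$ and $y_i<r_i/2$. Thus $0<\langle u_i,\nabla r_i\rangle<3/4$, and the Gram matrix of $u_i,\nabla r_i$ has eigenvalues at least $1/5$.

The claim follows in each case, so $\|\nabla F_0\|\ge c(\|\alpha\|+\|\beta\|)$.

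Now let $q_{N-1}=1$. Then $N$ is not a record. We have $\|\nabla F_0\|\ge c$ in each of the following situations.

- Some $\xi_i\ge1$. Then $\|\beta\|\ge1/4$.
- Alternative 1 of Lemma 2 holds. If $q_t>2$, then $\psi(y_{tB})^2\ge Bq_t^2/2$ and $y_{tB}\ge1$. So $|\alpha_{tB}|\ge c\sqrt B\,|\partial_tP|$, and $BJ^2\ge\log N$ gives $\|\alpha\|\ge c$.
- Alternative 2 holds with frontier $t$, and either $y_{tB}\ge1$ or some $i\in I_t$ has $y_i\in[1,3]$. Since $q_t\le\phi_t<128$, the corresponding $\alpha_i$ is at least $c$.

Fix $\eta_0$ small enough that the term $\eta_0\nabla H(x,u)$ removes at most half of this lower bound.

In the remaining situation, every $\xi_j<1$, alternative 2 holds with frontier $t<N$, no $y_j$ with $j\in I_t$ lies in $[1,3]$, and $y_{tB}<1$. Let $i$ follow the last block of $I_t$ with $y_j>3$, or let $i$ be the first block of $I_t$ if there is none.

Then $W_i=1$, where the second factor equals one because $t$ is a record. This is the maximum of $W_i$, so $\nabla W_i=0$. Since $y_i<1$ and $\xi_i<1$, we have $r_i<12$. Therefore
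$$\nabla_iF=\nabla_iF_0-\eta_0u_i,\qquad a_i\ge0.$$
In cases (i) and (ii), formula (14) gives $\langle\nabla_iF,-u_i\rangle\ge\eta_0$. In case (iii), the coefficient of $u_i$ has magnitude at least $\eta_0$, so $\|\nabla_iF\|\ge\eta_0/\sqrt5$. $\square$

### A.5 Proof of Lemma 5

Treat the output as one more query. Let $k=\lfloor1/(64\theta^2)\rfloor$, and divide the queries into phases of length $k+1$. The output lies in a phase numbered at most $B(N-2)+1$.

Let $f^{(i)}$ be obtained from $f$ by replacing $y_j$ with the constant $0$ for every $j\ge i$. At any point where $y_j\le0$ for all $j\ge i$, the functions $f$ and $f^{(i)}$ have the same value, gradient and Hessian. This is because $\omega$, $\psi$ and $\Gamma$ vanish with their derivatives on $(-\infty,0]$.

In $f^{(i)}$, every $W_j$ with $j>i$ is identically zero. For $j$ in the group $I_t$ containing $i$, its third factor vanishes. For $j$ in a later group, $\phi_t=q_t\le\sqrt2$, so its second factor vanishes. Hence $f^{(i)}$ depends only on $u_1,\dots,u_{i-1}$ and $z_1,\dots,z_i$.

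Consider the modified run in which phase $i$ is answered using $f^{(i)}$. The component $z_i$ of a sample is unused before phase $i$. We may therefore draw it when it is first needed, even if samples are reused. A query in phase $i$ is then independent of $u_j$ for $j>i$, and depends on $u_i$ only through at most $k$ independent noisy copies.

Fix such a query and $j\ge i$. The event $y_j>0$ implies $\langle u_j,x^j\rangle>\|x^j\|/4$. If the noisy copies of $u_j$ were replaced by independent uniform sign vectors, Hoeffding's inequality would bound its probability by $e^{-n/32}$. The likelihood ratio of the true experiment to this one has second moment at most $(1+\theta^2)^{kn}\le e^{n/64}$. By Cauchy–Schwarz, the true probability is at most $e^{-n/128}$.

Take a union bound over queries and blocks, and choose $n$ large. With probability at least $9/10$, every query in each phase $i$ has $y_j\le0$ for all $j\ge i$. On this event the modified run coincides with the real one. The output then has $y_j\le0$ throughout $I_{N-1}$, so $q_{N-1}=1$. $\square$

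### A.6 Proof of Lemma 7

We use induction on $k$. A move that passes its test satisfies the claim, which covers level zero and all accepted extrapolations.

Suppose the test fails at level $k\ge1$. Let the two recursive calls have parameters $(\delta_1,s_1,w_1)$ and $(\delta_2,s_2,w_2)$. The parameters $(\delta,s,w)$ of the returned move are their averages. Put
$$b=1-\frac{k-1}{2h},\qquad a=(1+\gamma)^{k-1}\frac{s_1^2+s_2^2}2,\qquad d=\|w_1-w_2\|.$$
By induction,
$$\delta\ge b+a+\frac{\|w_1\|^2+\|w_2\|^2}2=b+a+\|w\|^2+\frac{d^2}4.\tag{15}$$

The rejected point $2y-x$ is at distance $2^{k-1}Rd$ from $y'$. By (6), its normalized decrease is at least $\delta-16\kappa d$. Since its test failed and $\gamma\le1/2$,
$$\delta-16\kappa d\le\Phi_k(s_1/2,w_1)+\frac1{2h}\le b+\frac34a+\|w_1\|^2.$$
Combine this with (15) and $\|w_1\|^2-\|w_2\|^2\le2d$. We get $a\le4(16\kappa+1)d\le68\kappa d$. Therefore
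$$\gamma a\le\frac{d^2}4+(68\gamma\kappa)^2\le\frac{d^2}4+\frac1{2h}.$$
Substituting into (15) and using $s^2\le(s_1^2+s_2^2)/2$ gives
$$\delta\ge b-\frac1{2h}+(1+\gamma)a+\|w\|^2\ge\Phi_k(s,w).\qquad\square$$

### A.7 Proof of Lemma 9

This follows the analysis of normalized methods by Cutkosky & Mehta (2020) and Tran & Cutkosky (2021). Take $T$ steps $x_{t+1}=x_t-\eta\hat g_t/\|\hat g_t\|$ with $\eta=R/T$, using any unit direction if $\hat g_t=0$. Let $\hat\epsilon_t=\hat g_t-\nabla F(x_t)$. By (2),
$$F(x_t)-F(x_{t+1})\ge\eta\Big(\|\nabla F(x_t)\|-2\|\hat\epsilon_t\|-\frac{L\eta}2\Big).$$
So the first inequality of (7) holds with $\mathcal E=\frac2T\sum_t\|\hat\epsilon_t\|+L\eta/2$.

In setting (b), take $T=\lceil256R/\ell\rceil$, and let $\hat g_t$ average $1+\lceil(256\sigma_G/\epsilon)^2\rceil$ fresh gradients. Then $\mathbb E[\mathcal E]\le\epsilon/32$, and the cost is as claimed.

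In setting (a), take $\alpha=(\epsilon/(256\sigma_G))^2$ and $T=\lceil R/(\alpha\ell)\rceil$. Let $\hat g_1$ average $\lceil1/\alpha\rceil$ gradients, and then use the N-SGDHess update
$$\hat g_t=(1-\alpha)\big(\hat g_{t-1}+\nabla^2f(x_t,z_t)(x_t-x_{t-1})\big)+\alpha\nabla f(x_t,z_t).$$
Unrolling writes $\hat\epsilon_t$ as the discounted initial error plus three geometrically weighted sums. Two are sums of martingale differences, controlled by (3) and (4). The third consists of Taylor remainders, each of norm at most $\rho\eta^2/2$ by (5). Hence
$$\mathbb E\|\hat\epsilon_t\|\le2\sigma_G\sqrt\alpha+\frac{\eta\sigma_H}{\sqrt\alpha}+\frac{\rho\eta^2}{2\alpha}.$$
Using $\eta\le\alpha\sigma_G/\sigma_H$, $\rho\le\sigma_H^2/\epsilon$ and $L\le\sigma_G\sigma_H/\epsilon$, we obtain
$$\mathbb E[\mathcal E]\le\frac{6\epsilon}{256}+\frac{3\epsilon}{2\cdot256^2}\le\frac\epsilon{32}.$$
The cost is at most $T+\lceil1/\alpha\rceil\le C(\sigma_G^2/\epsilon^2)R/\ell$. $\square$
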